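# Finding probably best systems via simulations: a short proof of a corrected guarantee

Claude

*Autonomous unpublished manuscript*

---

The TSSD algorithm of Osogami [2009] is claimed to select, from independent normal samples, a configuration within $\delta$ of the best with probability at least $1-\alpha$. We show that this claim is false as stated, and we give a short proof of a corrected one. For every $\alpha\in(0,1/2)$ and every sufficiently large first-stage sample size, there are two configurations with unequal variances on which the error probability exceeds $\alpha$. However, the error probability never exceeds $3\alpha$, so calibrating TSSD at level $\alpha/3$ restores the guarantee for all means and variances. When only one configuration is within $\delta$ of the best mean, the error probability is at most $2\alpha$. It is at most $\alpha$ if, in addition, the variances are equal or the configurations are visited in an order fixed in advance.

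Categories and Subject Descriptors: I.6.1 [Simulation and Modeling]: Simulation Theory

General Terms: Theory

Additional Key Words and Phrases: Ranking and selection, indifference zone, good selection, sorting, peakedness

---

## 1. INTRODUCTION

A designer who compares system configurations by simulation pays for every sample and for every switch between configurations. Procedures that save on both tend to be hard to analyze, because the data determine which configuration is simulated next, for how long, and against which rival.

Rinott [1978] fixes all sample sizes after a first stage. Kim and Nelson [2001] save samples by eliminating configurations sequentially, at the price of frequent switches. Hong and Nelson [2005] decide sequentially but return to each configuration at most once. Osogami [2009] builds on their procedure and uses a formula of Anderson [1960] to obtain a smaller continuation region. The main theorem of that paper (its Theorem 2.1) states that the resulting two-stage sequential-decision (TSSD) algorithm selects a nearly best configuration with probability at least $1-\alpha$. We call this statement the *published guarantee*.

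Guarantees that allow several nearly best configurations are surveyed by Eckman and Henderson [2021]. They are delicate for sequential procedures, because a nearly best configuration can eliminate the best and then lose to a poor one. Osogami points out this difficulty and checks a bound for it numerically at particular parameter values. We know of no other proof or correction of the published guarantee.

Our first contribution is to show that the published guarantee cannot be proved at full strength, because it is false. TSSD sorts the configurations by their first-stage means, and this biases the comparisons when the variances differ.

Our second contribution is a short proof of a corrected guarantee. It covers the unmodified algorithm, with sorting, arbitrary variances, and any number of nearly best configurations, and it loses at most a factor of three in $\alpha$. The idea is to invert each sequential test, so that its verdict against every possible rival is described by one random number. An error of TSSD then becomes an inequality between two such numbers. We need no analysis of random walks with random drift and no numerical step.

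The proof uses three known tools: Anderson's formula, the comparison of discrete and continuous monitoring by Jennison et al. [1982], and the peakedness inequality of Birnbaum [1948]. Each is proved below in a few lines. The case distinctions and the exchange of two configurations are adapted from Osogami [2009], but no lemma of that paper is used.

Section 2 describes TSSD and states the results, and Section 3 gives the counterexamples. Appendices A and B prove the corrected guarantee for one and for several nearly best configurations. Appendix C proves the supporting lemmas.

## 2. THE TSSD ALGORITHM AND ITS GUARANTEES

There are $k\ge2$ configurations $\pi_1,\dots,\pi_k$. Samples from $\pi_i$ are normal with mean $\mu_i$ and variance $\sigma_i^2>0$, and all samples are independent. Let $\pi_b$ have the largest mean, let $\mathcal B=\{\pi_i:\mu_i>\mu_b-\delta\}$, and let $\mathcal W$ be the set of remaining configurations. We assume that $0<\alpha<1/2$, and we rescale the samples so that $\delta=1$.

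TSSD has a first-stage sample size $n_0\ge2$ and a confidence parameter $h>0$. The *published* $h$ is the smallest solution of $(k-1)\eta(h)\le\alpha$. The function $\eta$ and a companion $\zeta$ are defined in Section 2.2.

**THEOREM 2.1.** *Let $\pi$ be the configuration that TSSD selects, and suppose that $(k-1)\eta(h)\le\alpha$.*

*(i) If $|\mathcal B|=1$, and either the variances are all equal or sorting is replaced by an order fixed in advance, then $\Pr(\pi\in\mathcal B)\ge1-\alpha$.*

*(ii) If $|\mathcal B|=1$, then $\Pr(\pi\in\mathcal B)\ge1-2\alpha$.*

*(iii) For all means and variances, $\Pr(\pi\in\mathcal B)\ge1-(k-1)(\eta(h)+\zeta(h))\ge1-3\alpha$.*

Thus $\Pr(\pi\in\mathcal B)\ge1-\alpha$ holds for all means and variances whenever $(k-1)(\eta(h)+\zeta(h))\le\alpha$. The published $h$ for level $\alpha/3$ satisfies this condition. The next theorem shows that some correction is necessary.

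**THEOREM 2.2.** *Let $k=2$, $\mu_b=1$, and $\mu_w=0$, where $\pi_w$ is the other configuration. Let TSSD use the published $h$.*

*(i) For each $n_0\ge2$, the variances can be chosen, depending on $\alpha$, so that $\Pr(\pi\notin\mathcal B)\to3/4$ as $\alpha\uparrow1/2$.*

*(ii) For each $\alpha\in(0,1/2)$ and all sufficiently large $n_0$, there are variances for which $\Pr(\pi\notin\mathcal B)>\alpha$.*

### 2.1 The algorithm

Let $\bar X_i^{(r)}$ be the mean of the first $r$ samples from $\pi_i$. We regard it as defined for every $r$, whether or not TSSD draws that many samples. Stage 1 draws $n_0$ samples from each $\pi_i$ and computes their mean $A_i$ and sample variance $S_i^2$. Put

$$T_i=h^2S_i^2,\qquad N_i=\max\{n_0,\lceil T_i\rceil\},\qquad W_i(r)=\frac{(T_i-r)^+}{2r},\qquad M_i=\bar X_i^{(N_i)}.$$

Stage 2 visits the configurations in decreasing order of $A_i$. It maintains a threshold $\bar X'$, initially $-\infty$. The test of $\pi_i$ stops at the first $r\ge n_0$ for which $|\bar X_i^{(r)}-\bar X'|>W_i(r)$. It *accepts* $\pi_i$ if $\bar X_i^{(r)}>\bar X'$ and *rejects* it otherwise.

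An accepted configuration is sampled until it has $N_i$ samples, and $\bar X'$ is replaced by $\max\{\bar X',M_i\}$. In particular, the first configuration is always accepted. TSSD selects the last configuration that it accepts.

### 2.2 Critical values and confidence parameter

Let $I_r$ be the closed interval with center $\bar X_i^{(r)}$ and radius $W_i(r)$. Start from the point $M_i$ and move it to the nearest point of $I_r$, successively for $r=N_i-1,\dots,n_0$. We call the final point $Y_i$ the *critical value* of $\pi_i$. Then

$$\pi_i\text{ is accepted if }Y_i>\bar X'\text{ and rejected if }Y_i<\bar X'. \tag{1}$$

This follows by backward induction on the index $r$ at which the test starts. It is clear for $r=N_i$. If $\bar X'\notin I_r$, the test stops, and all of $I_r$ lies on the side of $\bar X'$ that the verdict indicates. If $\bar X'\in I_r$, the test continues, and moving a point to $I_r$ cannot carry it across $\bar X'$.

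As in Stein [1945], $S_i^2$ is independent of $(\bar X_i^{(r)})_{r\ge n_0}$. Given $S_i^2$, the mean $M_i$ is normal. It is also uncorrelated with, and hence independent of, the centered Gaussian vector $(\bar X_i^{(r)}-M_i)_{n_0\le r\le N_i}$. Since $Y_i-M_i$ is an odd function of this vector,

$$\text{given }S_i^2,\quad Y_i-M_i\text{ is symmetric about }0\text{ and independent of }M_i. \tag{2}$$

In particular, $M_i$ and $Y_i$ have densities, so ties between different configurations have probability zero. We ignore them.

For $j=1,2$, let $Q_j$ be $\chi^2$ with $n_0-1$ degrees of freedom, let $Z_j$ be standard normal, and let $\Lambda_j$ be logistic, so that $\Pr(\Lambda_j>x)=1/(1+e^x)$. Take all six variables to be independent, and define

$$\theta_j=\frac{h^2Q_j}{n_0-1},\qquad V_j=\frac{Z_j}{\sqrt{\theta_j}},\qquad U_j=V_j+\frac{\Lambda_j}{\theta_j},$$

$$\eta(h)=\Pr(U_1+V_2>1),\qquad \zeta(h)=\Pr(U_1+U_2>1).$$

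Integrating out $\Lambda_1$ gives

$$\eta(h)=\mathbf E\left[\frac1{1+\exp\big(\sqrt{\theta_1(1+\theta_1/\theta_2)}\,Z_1+\theta_1\big)}\right],$$

which is the left side of Inequality (2) in Osogami [2009]. We usually write $\eta$ and $\zeta$ without the argument. The next two statements are proved in Appendix C.

**LEMMA 2.3.** *For each $\pi_w\in\mathcal W$, the three probabilities $\Pr(Y_w>M_b)$, $\Pr(M_w>Y_b)$, and $\Pr(Y_b<\mu_b-1)$ are at most $\eta$. Also, $\Pr(Y_w>Y_b\ge\mu_b-1)\le\zeta$.*

**PROPOSITION 2.4.** *For every $h>0$ and $n_0\ge2$, we have $\eta\le\zeta\le2\eta$.*

We twice use the gambler's ruin formula. A Brownian motion that starts at $0$, with drift $m$ and variance $v$ per unit time, leaves $(-c,c)$ at the top with probability

$$1/(1+e^{-2mc/v}). \tag{3}$$

## 3. COUNTEREXAMPLES

This section proves Theorem 2.2. The mechanism is as follows. Suppose that $\pi_b$ is much noisier than $\pi_w$. After a very poor first stage, $\pi_b$ is visited second and is rejected early. After a very good first stage, it is visited first, so it is never tested and gains nothing from its good start.

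The published treatment of sorting fails at its Equation (23), which is asserted by symmetry. The right side of that equation is the error probability of the instance in which the two variances are exchanged. The argument therefore bounds only the average of the error probabilities of two different instances.

Note that $\eta$ is continuous, is less than $1/2$ for $h>0$, and has limits $1/2$ at zero and $0$ at infinity. For $k=2$, the published $h$ therefore satisfies $\eta(h)=\alpha$, and it tends to zero as $\alpha\uparrow1/2$.

### 3.1 A large error at low confidence

To prove part (i), take $\sigma_w=1$ and $\sigma_b=h^{-3/2}$, and let $h\to0$. With probability tending to one, $N_w=n_0$, so that $Y_w=M_w=A_w$. The distribution of $A_w$ does not depend on $h$.

In probability, $T_b$ and $W_b(n_0)$ are of order $h^{-1}$. Given $S_b^2$, the pair $(A_b,M_b)$ is normal with both means equal to one. Its standard deviations are of orders $h^{-3/2}$ and $h^{-1}$, and its correlation is $\sqrt{n_0/N_b}\to0$. Hence the signs of $A_b$ and $M_b$ are asymptotically independent and uniform. Moreover, with probability tending to one,

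$$|A_b|>|A_w|+W_b(n_0)\qquad\text{and}\qquad|M_b|>|A_w|.$$

On this event there are three cases.

- If $A_b<0$, then $\pi_b$ is visited second and is rejected at $r=n_0$.
- If $A_b>0>M_b$, then $\pi_b$ is visited first and $\pi_w$ is accepted.
- If $A_b>0$ and $M_b>0$, then $\pi_b$ is selected.

The error probability thus tends to $1/2+1/4$. $\square$

### 3.2 A failure at every confidence level

To prove part (ii), fix $\alpha$ and suppose that the error probability is at most $\alpha$, for all variances, for infinitely many $n_0$. Pass to a subsequence along which $h^2\to\theta\in[0,\infty]$. Since $\eta(h)=\alpha$ and $Q_j/(n_0-1)\to1$ in probability, we have $0<\theta<\infty$ and

$$\alpha=\mathbf E\big[1/(1+e^{\theta D})\big],\qquad D\sim N(1,2/\theta).$$

Put $\lambda=\theta/2$. For a constant $s\ge1$ to be chosen later, take

$$\sigma_w^2=n_0(1/\theta+s),\qquad \sigma_b^2=n_0(1/\theta+2s).$$

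We compute the limit $p$ of the error probability and show that $p>\alpha$ when $s$ is large.

*The limit.* By comparing covariances, we may write $\bar X_i^{(r)}=\mu_i+B_i(\sigma_i^2/r)$ for $r\ge n_0$. Here $B_w$ and $B_b$ are independent standard Brownian motions, independent of the sample variances. We may also arrange that $S_i^2/\sigma_i^2\to1$ almost surely. Define

$$D=1+B_b(1/\theta)-B_w(1/\theta),$$

$$\beta_w(u)=B_w(1/\theta+u)-B_w(1/\theta),\qquad \beta_b(u)=B_b(1/\theta)-B_b(1/\theta+u).$$

Then $D\sim N(1,2/\theta)$, the processes $\beta_w$ and $\beta_b$ are standard Brownian motions, and all three are independent.

As $r$ runs from $n_0$ to $N_i$, the variable $u=\sigma_i^2/r-1/\theta$ decreases to $o(1)$ in vanishing steps. It starts from $s$ for $\pi_w$ and from $2s$ for $\pi_b$. Uniformly in $r$, and up to terms that tend to zero,

$$W_i(r)=\lambda u,\qquad \bar X_w^{(r)}-M_b=\beta_w(u)-D,\qquad M_w-\bar X_b^{(r)}=\beta_b(u)-D.$$

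Also, $A_w-A_b=\beta_w(s)+\beta_b(2s)-D$.

For a path $\xi$ and $t\in(0,\infty]$, let $H_t$ be the event that $\xi$ is positive at the last time $u\le t$ for which $|\xi(u)|\ge\lambda u$. Suppose that $\xi$ is a Brownian motion started at $-D$. By time inversion, $v\,\xi(1/v)$ is a Brownian motion with drift $-D$. The last time above corresponds to the first time $v\ge1/t$ at which this process is outside $(-\lambda,\lambda)$. Formula (3) therefore gives $\Pr(H_\infty)=\alpha$.

A Brownian motion crosses a level immediately upon reaching it, so the discrete verdicts converge almost surely. In the limit, the test of $\pi_w$ errs when $H_s$ holds for $\beta_w-D$, and the test of $\pi_b$ errs when $H_{2s}$ holds for $\beta_b-D$.

The test that TSSD performs is determined by the sign of $A_w-A_b$. For either test, take the path of the tested configuration and append the increments of the other path. This gives a Brownian motion $\xi$ on $[0,3s]$, started at $-D$, with $\xi(3s)=A_w-A_b$. Hence

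$$p=\Pr(\xi(3s)>0,\ H_{2s})+\Pr(\xi(3s)<0,\ H_s).$$

Since $\alpha=\Pr(H_\infty)$, it follows that

$$p-\alpha\ \ge\ \Pr(\xi(3s)<0,\ H_s\setminus H_{2s})-\Pr(\xi(3s)<0,\ H_{2s}\setminus H_s)-\Pr(H_\infty\setminus H_{2s}). \tag{4}$$

*The two subtracted terms.* Let $K=\mathbf E[e^{-\lambda D}]$. The maximal inequality for the martingale $\exp(\lambda\xi(u)-\lambda^2u/2)$ gives

$$\Pr(\xi(u)\ge\lambda u\text{ for some }u\ge t)\le Ke^{-\lambda^2t/2}.$$

So the last term of (4) is at most $Ke^{-\lambda^2s}$.

The middle event requires that $\xi(u)\ge\lambda u$ for some $u\in[s,2s]$. After the first such time, $\xi$ must fall by at least $\lambda s$ within time $2s$. A move of this size in a given direction has probability at most $e^{-\lambda^2s/4}$. By the strong Markov property, the middle term is at most $Ke^{-3\lambda^2s/4}$.

*The first term.* With a positive probability that does not depend on $s$, we have $\xi(0)=y\in[1,2]$. Given $y$, the first time $\tau$ at which $\xi(u)=-\lambda u$ has density

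$$y(2\pi u^3)^{-1/2}\exp\big(-(y+\lambda u)^2/(2u)\big).$$

Thus $\xi(0)\in[1,2]$ and $s<\tau<s+1$ with probability at least $cs^{-3/2}e^{-\lambda^2s/2}$, where $c>0$ does not depend on $s$. On this event $H_s$ holds, because the lower edge has not been reached by time $s$.

With conditional probability at least $1-e^{-\lambda^2s/4}$, the path then stays negative on $[\tau,3s]$. In that case $H_{2s}$ fails and $\xi(3s)<0$. Altogether,

$$p-\alpha\ \ge\ cs^{-3/2}e^{-\lambda^2s/2}\big(1-e^{-\lambda^2s/4}\big)-Ke^{-3\lambda^2s/4}-Ke^{-\lambda^2s}.$$

The right side is positive for large $s$, which contradicts our supposition. $\square$

## 4. CONCLUSION

The published guarantee for TSSD is false as stated, but it holds once $\alpha$ is divided by three in the choice of $h$. The smallest constant $C$ for which the published $h$ always gives error probability at most $C\alpha$ lies between $3/2$ and $3$.

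We have not determined this constant. Nor have we decided whether the published guarantee holds at particular values such as $n_0=10$ and $\alpha=0.05$. Our counterexamples do not conflict with the experiments reported for those values.

---

## A. PROOF OF THEOREM 2.1 FOR A SINGLE BEST CONFIGURATION

Suppose that $\mathcal B=\{\pi_b\}$, and let $F_w$ be the event that $\pi_w$ is visited before $\pi_b$. By (1), an error can occur in only two ways.

- $\pi_b$ is rejected. The threshold then equals $M_w$ for some earlier $\pi_w$, so $M_w>Y_b$.
- $\pi_b$ is accepted, and a later $\pi_w$ is also accepted. The threshold is then at least $M_b$, so $Y_w>M_b$.

Therefore

$$\Pr(\pi\ne\pi_b)\le\sum_{\pi_w\in\mathcal W}\Big[\Pr(F_w,\ M_w>Y_b)+\Pr(F_w^c,\ Y_w>M_b)\Big]. \tag{5}$$

### A.1 Fixed order

If the order is fixed in advance, one term in each bracket vanishes. The other is at most $\eta$ by Lemma 2.3, so the sum is at most $(k-1)\eta\le\alpha$.

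### A.2 Sorted order

For any order, each bracket is at most $2\eta$. This proves part (ii). Since $\eta\le\zeta\le2\eta$, it also proves part (iii) when $|\mathcal B|=1$.

Now suppose that the variances are equal. Exchange the centered samples of $\pi_b$ and $\pi_w$, and change their signs. This preserves their joint distribution and the event $F_w=\{A_w>A_b\}$, and it turns $\{M_w>Y_b\}$ into $\{Y_w>M_b\}$. Each bracket in (5) therefore equals $\Pr(Y_w>M_b)\le\eta$, which completes part (i). $\square$

## B. PROOF OF THEOREM 2.1 FOR SEVERAL BEST CONFIGURATIONS

Suppose that $|\mathcal B|\ge2$ and that TSSD selects $\pi_w\in\mathcal W$. Let $x$ be the threshold just before the earlier of $\pi_b$ and $\pi_w$ is tested.

- If $\pi_b$ comes earlier and is accepted, then $Y_w>M_b$.
- If $\pi_b$ comes earlier and is rejected, then $Y_b<x<Y_w$.
- If $\pi_w$ comes earlier, then $Y_w>x$ and no later configuration is accepted. Thus $Y_b<\max\{x,M_w\}$, so $M_w>Y_b$ or $Y_b<x<Y_w$.

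Hence $Y_w>Y_b$, $Y_w>M_b$, or $M_w>Y_b$. If $Y_w\le Y_b$, the second inequality forces $Y_b>M_b$, and the third forces $Y_w<M_w$. So one of the following events occurs:

$$\{Y_w>Y_b\},\qquad\{Y_w>M_b,\ Y_b>M_b\},\qquad\{M_w>Y_b,\ Y_w<M_w\}.$$

By (2) and Lemma 2.3, each of the last two events has probability at most $\eta/2$. The first is contained in

$$\{Y_b<\mu_b-1\}\cup\{Y_w>Y_b\ge\mu_b-1\}.$$

The event $\{Y_b<\mu_b-1\}$ is the same for all $w$, so it is counted only once. Since $|\mathcal W|\le k-2$, Lemma 2.3 and Proposition 2.4 give

$$\Pr(\pi\notin\mathcal B)\le\eta+(k-2)(\eta+\zeta)\le(k-1)(\eta+\zeta)\le3\alpha.\qquad\square$$

## C. SUPPORTING LEMMAS AND PROOFS

For random variables that are symmetric about zero, write $X\preceq X'$ if $\Pr(X>d)\le\Pr(X'>d)$ for all $d\ge0$. Call a random variable *unimodal* if it has an even density that is nonincreasing on $[0,\infty)$.

A sum of independent centered normal and logistic variables is unimodal, because convolution preserves evenness and log-concavity. Mixtures of unimodal variables are also unimodal. In particular, $U_1$ and $\mu_i-M_i$ are unimodal.

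**LEMMA C.1** [Birnbaum 1948]. *If $X\preceq X'$, and $G$ is unimodal and independent of both, then $\Pr(G+X>1)\le\Pr(G+X'>1)$.*

PROOF. We have $\Pr(G+X>1)=\mathbf E[f(|X|)]$, where $2f(x)=\Pr(G>1-x)+\Pr(G>1+x)$. For $x\ge0$, the density of $G$ at $1-x$ is at least its density at $1+x$. So $f$ is nondecreasing. $\square$

**LEMMA C.2.** *For each $i$, we have $M_i-\mu_i\preceq V_1$ and $Y_i-\mu_i\preceq U_1$.*

PROOF. Condition on $S_i^2$ and drop the index $i$. Put $\theta=T/\sigma^2$, which has the distribution of $\theta_1$. The first claim holds because $\sigma^2/N\le1/\theta$.

For the second claim, fix $d>0$; the case $d=0$ follows by continuity. The sequence $r(\bar X^{(r)}-\mu-d)$, $r\ge n_0$, is distributed as the values $R(r)$ of a Brownian motion with drift $-d$ and variance $\sigma^2$ per unit time. Let $\rho$ be the first integer $r\ge n_0$ with $|R(r)|>(T-r)^+/2$. Let $\tau$ be the first real $t$ with $|R(t)|=(T-t)/2$. Then $\tau\le\rho\le N$ almost surely, and (1) gives $\Pr(Y-\mu>d)=\Pr(R(\rho)>0)$.

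We first compare $\rho$ with $\tau$, as in Jennison et al. [1982]. Up to time $\rho$, the likelihood ratio of drift $d$ to drift $-d$ is $\exp(2dR(\rho)/\sigma^2)$. Among rules that guess the sign of the drift by time $\rho$, the sign of $R(\rho)$ therefore minimizes the sum of the two error probabilities. The sign of $R(\tau)$ is another such rule. By symmetry, each of these rules has equal error probabilities under the two drifts. Hence

$$\Pr(R(\rho)>0)\le\Pr(R(\tau)>0).$$

We next derive the formula of Anderson [1960] with the transformation of Doob [1949]. Given $R(T)=gT$, the process

$$(1+u)\,R\big(Tu/(1+u)\big),\qquad u\ge0,$$

is a Brownian motion with drift $gT$ and variance $\sigma^2T$ per unit time, as its mean and covariance show. We have $R(\tau)>0$ exactly when this process leaves $(-T/2,T/2)$ at the top. By (3), this has probability

$$1/(1+e^{-\theta g})=\Pr(g+\Lambda_1/\theta>0).$$

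Since $g\sim N(-d,1/\theta)$, we obtain $\Pr(R(\tau)>0)=\Pr(U_1>d\mid\theta_1=\theta)$. Averaging over $S_i^2$ completes the proof. $\square$

**PROOF OF LEMMA 2.3.** Take $U_1$, $U_2$, and $V_2$ to be independent of the samples. Since $\mu_b-\mu_w\ge1$, Lemma C.2 and two applications of Lemma C.1 give

$$\begin{aligned}\Pr(Y_w>M_b)&\le\Pr\big((Y_w-\mu_w)+(\mu_b-M_b)>1\big)\\&\le\Pr\big(U_1+(\mu_b-M_b)>1\big)\le\Pr(U_1+V_2>1)=\eta.\end{aligned}$$

The bound on $\Pr(M_w>Y_b)$ is proved in the same way. Next, $\Pr(Y_b<\mu_b-1)\le\Pr(U_1>1)\le\eta$, because $0\preceq V_2$.

Finally, condition on $Y_b=y\ge\mu_b-1$ and put $d=y-\mu_b+1\ge0$. Then $\Pr(Y_w>y)\le\Pr(Y_w-\mu_w>d)\le\Pr(U_1>d)$. Hence

$$\Pr(Y_w>Y_b\ge\mu_b-1)\le\Pr\big(U_1+(\mu_b-Y_b)>1\big)\le\Pr(U_1+U_2>1)=\zeta.\qquad\square$$

**PROOF OF PROPOSITION 2.4.** Condition on $\theta_1$ and $\theta_2$. Lemma C.1, with $G=U_1+V_2$ and $0\preceq\Lambda_2/\theta_2$, gives $\eta\le\zeta$.

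For the upper bound, put

$$\kappa=\frac{\theta_1\theta_2}{\theta_1+\theta_2},\qquad\gamma=\frac{\kappa}{\theta_1},\qquad a=\gamma\Lambda_1,\qquad c=(1-\gamma)\Lambda_2,\qquad D=\kappa(1-V_1-V_2).$$

It suffices to prove that

$$\Pr(D<a+c)\le\Pr(D<a)+\Pr(D<c), \tag{6}$$

because the three terms average to $\zeta$, $\eta$, and $\eta$.

Since $D\sim N(\kappa,\kappa)$, its density is $e^x$ times a centered Gaussian function. It can therefore be written as $e^x\int_{|x|}^\infty m(y)\,dy$ with $m\ge0$. Let $\phi(x)=\cosh x-1$ and $\psi_y(X)=\mathbf E[\min\{\phi(X),\phi(y)\}]$. For a symmetric $X$ independent of $D$, Fubini's theorem gives

$$\Pr(D<X)=\int_0^\infty m(y)\big[\psi_y(X)+1-e^{-y}\big]\,dy. \tag{7}$$

The average of $\phi(a+c)$ and $\phi(a-c)$ is $\phi(a)+\phi(c)+\phi(a)\phi(c)$. The function $z\mapsto\min\{z,\phi(y)\}$ is concave and subadditive on $[0,\infty)$, so

$$\psi_y(a+c)\le\psi_y(a)+\psi_y(c)+\min\big\{\mathbf E[\phi(a)]\,\mathbf E[\phi(c)],\ \phi(y)\big\}.$$

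By (7), Inequality (6) follows if the last minimum is at most $1-e^{-y}$. If $e^y\le3$, this holds because $\phi(y)\le1-e^{-y}$. If $e^y>3$, then $1-e^{-y}>2/3$. The bound $\Pr(|\Lambda_1|>x)\le2e^{-x}$ gives

$$\mathbf E[\phi(a)]\le\int_0^\infty2\gamma\sinh(\gamma x)\,e^{-x}\,dx=\frac{2\gamma^2}{1-\gamma^2},$$

and the same bound holds for $c$ with $1-\gamma$ in place of $\gamma$. Therefore

$$\mathbf E[\phi(a)]\,\mathbf E[\phi(c)]\le\frac{4\gamma(1-\gamma)}{2+\gamma(1-\gamma)}\le\frac49<\frac23.\qquad\square$$
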